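# A Short Proof of the Detection Delay Bound for ϵ-FOCuS on Multiple Gaussian Sequences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the ϵ-FOCuS algorithm of Kartzman, Robinson, and Hale, which searches $M$ Gaussian streams for a mean shift of unknown size while reading one stream per time step. Their main theorem bounds its expected detection delay asymptotically by $1/(1-\epsilon)$ times that of single-stream CUSUM. We prove this theorem with one union bound and one counting argument. The proof needs no supporting lemmas and no results from change-point theory. The resulting bound is also stronger: it holds at every threshold, has explicit constants, and contains no $o(1)$ term.

## 1. INTRODUCTION

We give an elementary analysis of an algorithm for multi-stream quickest change detection. One of $M$ Gaussian streams has its mean shifted by an unknown amount, and an agent that reads one stream at a time must raise an alarm quickly. The ϵ-FOCuS algorithm [7] reads a random stream with probability $\epsilon$. Otherwise it reads the stream with the largest generalized likelihood ratio (GLR) statistic. Earlier methods required a known lower bound on the shift [14] or a finite set of possible shifts [5].

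The closest works are [7] and its sequel [6]. The main theorem of [7], Theorem 1 there, is the delay bound. Its proof separates the statistics of the changed and unchanged streams by an intermediate level. This takes three lemmas, which invoke the strong law of large numbers, the Chernoff-Hoeffding bound, and a tail approximation of Siegmund and Venkatraman [13]. The proof then splits the delay into three parts, imports the asymptotic optimality of the single-stream GLR procedure, and solves for the mean delay. Work in [6] treats a decaying exploration rate. It keeps the three-part split and takes the single-stream delay from [13]. Work in [4] bounds the delay of greedy and Thompson sampling rules, but for Shiryaev statistics with a known post-change distribution.

In this paper, we remove the three lemmas and both imported results by means of two observations.

1. No intermediate level is needed. An unchanged stream can lead only if one Gaussian variable exceeds an independent Gaussian variable with a larger mean. These probabilities decay geometrically in the sample size of the changed stream, so their sum has a closed form.
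2. No first-passage theory is needed. It suffices to count the sample sizes at which the changed stream is below the threshold. The mean of this count depends only on one-dimensional marginals, so it is bounded by the second moment of a single Gaussian variable.

The framework around these observations is borrowed. Treating separately the times at which the wrong stream leads is the plan of [7], and goes back to Chernoff [2]. Bounding a sample size by an exploration count, and summing over its possible values, are standard in bandit analysis [1]. The count in the second observation also appears in the analysis of UCB [9, Chapter 8], where it is estimated by tail bounds.

## 2. PROBLEM FORMULATION

This section recalls the single-stream statistics and then fixes the multi-stream model.

### 2.1 Background

To detect a change from $f_0=\mathcal N(0,1)$ to a known $f_1=\mathcal N(\mu_1,1)$, CUSUM [10] maximizes the log-likelihood ratio over the location of the change. When $\mu_1$ is unknown, maximizing over it as well gives the GLR statistic

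$$T_t^{\mathrm{GLR}}=\max_{0\le i<t}\frac{(X_{i+1}+\dots+X_t)^2}{2(t-i)},$$

which FOCuS [12] computes efficiently. The benchmark delay at threshold $\lambda$ is that of CUSUM, namely $(1+o(1))\lambda/D(f_1\|f_0)$, where $D(f_1\|f_0)=\mu_1^2/2$.

### 2.2 Problem Statement

There are $M$ independent streams, indexed by $[M]=\{1,\dots,M\}$. At time $t$ the agent picks $A_t\in[M]$ and receives a fresh observation $X_t$. Its law is $f_1$ if $A_t=1$ and $t>\nu$, and $f_0$ otherwise. The agent does not know the change-point $\nu$, the shift $\mu_1\ne0$, or which stream is affected. We write $\mathbb P_{M,\nu}$ and $\mathbb E_{M,\nu}$ for probability and expectation, with $\nu=\infty$ meaning no change.

As in [7], the delay at $\nu=0$ serves as a surrogate for Pollak's worst-case delay [11].

**PROBLEM 1.** *For the alarm time $\tau$ of ϵ-FOCuS, bound the delay $\mathbb E_{M,0}[\tau]$ in terms of the threshold. Then choose the threshold so that the average run length $\mathbb E_{M,\infty}[\tau]$ is at least a given $\gamma$.*

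## 3. ALGORITHM

We restate the algorithm of [7], whose parameters are $\lambda>0$ and $\epsilon\in(0,1)$. Let $X_i^{(m)}$ be the $i$th observation of stream $m$, and let $N_t^{(m)}$ count the observations of that stream through time $t$. Define the standardized window sums

$$Z_{i,j}^{(m)}=\frac{X_{i+1}^{(m)}+\dots+X_j^{(m)}}{\sqrt{j-i}},\qquad 0\le i<j.$$

The local statistic of stream $m$ is

$$T_t^{(m)}=\frac12\max_{0\le i<n}\big(Z_{i,n}^{(m)}\big)^2,\qquad n=N_t^{(m)},$$

with $T_t^{(m)}=0$ if $n=0$.

At time $t$ the agent draws $G_t\sim\mathrm{Bernoulli}(\epsilon)$ and a uniform index $J_t\in[M]$. These draws are independent of one another and of the data. If $G_t=1$, then $A_t=J_t$. If $G_t=0$, then $A_t$ maximizes $T_{t-1}^{(m)}$ over $m$. Ties may be broken by any rule, possibly randomized, that does not look into the future. The alarm time is

$$\tau=\inf\Big\{t\ge1:\ \max_{m\in[M]}T_t^{(m)}\ge\lambda\Big\}.$$

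For the analysis, sampling continues after $\tau$. When $\nu\in\{0,\infty\}$, we regard all the $X_i^{(m)}$ as independent variables drawn in advance and revealed in order. Neither convention changes the law of $\tau$.

## 4. MAIN RESULTS

We state the results first and then use them to set the threshold.

### 4.1 Statements of Results

Throughout, let

$$p=1-\epsilon+\frac{\epsilon}{M},\qquad r=e^{-\mu_1^2/4},\qquad \delta=\frac{\epsilon(1-r)}{M}.$$

The first result says that the changed stream rarely fails to lead. It is a quantitative form of Proposition 1 of [7].

**PROPOSITION 1.** *Run ϵ-FOCuS with $\nu=0$. Let $H_t$ be the event that $T_t^{(m)}\ge T_t^{(1)}$ for some $m\ne1$. For every $t\ge1$,*

$$\mathbb P_{M,0}(H_t)\le\frac1\delta\binom{t+1}{2}(1-\delta)^t. \tag{1}$$

*Consequently $\sum_{t\ge0}\mathbb P_{M,0}(H_t)\le\delta^{-4}$, and almost surely only finitely many $H_t$ occur.*

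PROOF. See Section 6.2. □

The second result is the main theorem.

**THEOREM 1.** *For all $M\ge1$, $\mu_1\ne0$, $\epsilon\in(0,1)$, and $\lambda>0$, ϵ-FOCuS satisfies*

$$\mathbb E_{M,0}[\tau]\le\frac1p\left(\frac{2\lambda+1}{\mu_1^2}+1\right)+\delta^{-4}. \tag{2}$$

*In particular, with $C_{\epsilon,\mu_1,M}=1+\mu_1^{-2}+\delta^{-4}$,*

$$\mathbb E_{M,0}[\tau]\le\frac1{1-\epsilon}\left(\frac{2\lambda}{\mu_1^2}+C_{\epsilon,\mu_1,M}\right). \tag{3}$$

PROOF. See Section 6.2. □

The last result concerns false alarms. It plays no part in the proof of Theorem 1.

**THEOREM 2.** *Run ϵ-FOCuS with no change.*

*(a) For all $M\geq 1$, $\epsilon\in(0,1)$, and $\lambda>0$,*

$$\mathbb E_{M,\infty}[\tau]\ge\frac{e^{\lambda-1}}{8+2\lambda^{3/2}}.$$

*(b) ([7, Theorem 2].) For fixed $M$, as $\lambda\to\infty$, we have $\mathbb E_{M,\infty}[\tau]\ge(1-o(1))\,a_\lambda/M$, where $a_\lambda$ is defined in Fact 3.*

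PROOF. See Section 6.2. □

### 4.2 Discussion and Application of Results

Inequality (3) is Theorem 1 of [7] with the $o(1)$ term replaced by zero and without the limit $\lambda\to\infty$. Inequality (2) also lowers the leading factor from $1/(1-\epsilon)$ to $1/p$. The constant $\delta^{-4}$ is chosen for brevity and is not sharp.

To set the threshold, take $\lambda=\log\gamma+2\log\log\gamma$. By Theorem 2(a), the average run length is at least $\gamma$ once $\gamma$ exceeds an absolute constant, whatever the number of streams. Theorem 1 then gives

$$\mathbb E_{M,0}[\tau]\le\frac{\log\gamma+2\log\log\gamma}{(1-\epsilon)D(f_1\|f_0)}+\frac{C_{\epsilon,\mu_1,M}}{1-\epsilon}=\frac{(1+o(1))\log\gamma}{(1-\epsilon)D(f_1\|f_0)} \tag{4}$$

as $\gamma\to\infty$. This is the comparison drawn in [7]: to first order, the surrogate delay is at most $1/(1-\epsilon)$ times the single-stream minimax delay [8]. As in [7], the bound concerns $\nu=0$ only.

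Our derivation of (4) uses no result about the single-stream GLR procedure. Theorem 2(b), which is sharper than (a) for fixed $M$ and large $\lambda$, is included only for completeness. It rests on [13], as it does in [7], and we claim nothing new for it.

## 5. CONCLUSION

We derived the delay bound for ϵ-FOCuS from a Gaussian tail bound, the binomial generating function, and a Gaussian second moment. The argument replaces each adaptive sample size by a sum over deterministic ones, and it yields a nonasymptotic inequality. Delays after a late change, when the unchanged streams may already have large statistics, require a separate analysis.

## 6. APPENDIX

### 6.1 Basic Facts

Proposition 1 and Theorem 1 use only Fact 1. We write $\phi$ and $\Phi$ for the density and distribution function of $\mathcal N(0,1)$.

**FACT 1 (GAUSSIAN TAIL).** *For $x\ge0$, $\ 2\Phi(-x)\le e^{-x^2/2}$.*

This follows by integrating $\phi(x+y)\le e^{-x^2/2}\phi(y)$ over $y\ge0$.

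**FACT 2 (VILLE'S INEQUALITY).** *A nonnegative martingale started at $1$ ever reaches a level $c>0$ with probability at most $1/c$.*

**FACT 3 ([13, THEOREM 1]).** *Under $\mathbb P_{1,\infty}$, as $\lambda\to\infty$, the ratio $\tau/a_\lambda$ converges in distribution to an exponential variable of mean $1$, where*

$$a_\lambda=\frac{e^\lambda\sqrt\pi}{\sqrt\lambda\int_0^\infty xg(x)^2\,dx},\qquad g(x)=\frac2{x^2}\exp\Big(-2\sum_{n\ge1}\frac{\Phi(-x\sqrt n/2)}{n}\Big).$$

### 6.2 Proofs of Main Results

In the first two proofs, $\mathbb P=\mathbb P_{M,0}$, $\mathbb E=\mathbb E_{M,0}$, and $\mu=|\mu_1|$. Set $Y_0=0$, and for $n\ge1$ set

$$Y_n=\operatorname{sign}(\mu_1)\,Z_{0,n}^{(1)}\sim\mathcal N(\mu\sqrt n,\,1).$$

Keeping only the longest window in the definition of $T_t^{(1)}$ gives

$$Y_{N_t^{(1)}}\le\sqrt{2T_t^{(1)}}. \tag{5}$$

**PROOF OF PROPOSITION 1.** Fix $t\ge1$. Let $B_t$ count the times $s\le t$ with $G_s=1$ and $J_s=1$. Then $B_t\sim\mathrm{Binomial}(t,\epsilon/M)$ is independent of the data, and $N_t^{(1)}\ge B_t$. Since $N_t^{(m)}\le t$, we also have $\sqrt{2T_t^{(m)}}\le\max_{0\le i<j\le t}|Z_{i,j}^{(m)}|$. Hence (5) gives

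$$H_t\subseteq\bigcup_{m\ne1}\ \bigcup_{0\le i<j\le t}\ \bigcup_{n\ge B_t}\big\{|Z_{i,j}^{(m)}|\ge Y_n\big\}.$$

For fixed indices with $m\neq 1$ and $n\ge1$, both variables $Y_n\pm Z_{i,j}^{(m)}$ have law $\mathcal N(\mu\sqrt n,2)$. By Fact 1,

$$\mathbb P\big(|Z_{i,j}^{(m)}|\ge Y_n\big)\le2\Phi\big(-\mu\sqrt{n/2}\big)\le r^n,$$

and the bound $r^n$ is trivial for $n=0$. Conditioning on $B_t$ and applying the union bound,

$$\mathbb P(H_t)\le(M-1)\binom{t+1}2\frac{\mathbb E[r^{B_t}]}{1-r}=\frac{M-1}{1-r}\binom{t+1}2(1-\delta)^t.$$

This proves (1), because $(M-1)/(1-r)\le1/\delta$. Finally, the identity $\sum_{t\ge1}\binom{t+1}2x^t=x/(1-x)^3$ gives

$$\sum_{t\ge0}\mathbb P(H_t)\le1+(1-\delta)\delta^{-4}\le\delta^{-4}.$$

The number of events $H_t$ that occur has finite mean, so it is almost surely finite. □

**PROOF OF THEOREM 1.** Outside $H_t$, stream 1 is the unique leader. It is then read at time $t+1$ whenever $G_{t+1}=0$ or $J_{t+1}=1$. The latter event has probability $p$ and is independent of everything up to time $t$. Therefore

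$$\mathbb P(\tau>t)\le\frac1p\,\mathbb P(\tau>t,\ A_{t+1}=1)+\mathbb P(H_t). \tag{6}$$

Distinct times $t$ with $A_{t+1}=1$ have distinct values of $n=N_t^{(1)}$. If also $\tau>t$, then $Y_n<\sqrt{2\lambda}$ by (5). So on every sample path,

$$\sum_{t\ge0}\mathbf 1\{\tau>t,\ A_{t+1}=1\}\le1+\sum_{n\ge1}\mathbf 1\{Y_n<\sqrt{2\lambda}\}. \tag{7}$$

The mean of the last sum depends only on the law of each $Y_n$ separately. We may thus compute it with every $Y_n$ replaced by $\mu\sqrt n-\xi$, for one and the same standard normal $\xi$:

$$\sum_{n\ge1}\mathbb P\big(Y_n<\sqrt{2\lambda}\big)=\mathbb E\Big[\#\big\{n\ge1:\ \mu\sqrt n<\sqrt{2\lambda}+\xi\big\}\Big]\le\frac{\mathbb E\big[(\sqrt{2\lambda}+\xi)^2\big]}{\mu^2}=\frac{2\lambda+1}{\mu^2}. \tag{8}$$

Sum (6) over $t\ge0$. The left side becomes $\mathbb E[\tau]$, and (7), (8), and Proposition 1 give (2). Since $p\ge1-\epsilon$, (3) follows. □

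This completes the proof of the main theorem. The remaining proof concerns only false alarms.

**PROOF OF THEOREM 2.** (a) We use the classical device of a geometric grid of exponential martingales, in the spirit of [3]. Let

$$\Theta=\big\{\pm\sqrt{2\lambda}\,e^{-j/\sqrt\lambda}:\ j=0,1,\dots,\lceil\lambda^{3/2}/2\rceil\big\},$$

so that $|\Theta|\le4+\lambda^{3/2}$. With no change, $X_k$ is standard normal given the past and $A_k$. Hence, for each $s\ge1$ and $\theta\in\Theta$,

$$L_t^{s,\theta}=\exp\Big(\sum_{k=s}^t\mathbf 1\{A_k=A_s\}\big(\theta X_k-\theta^2/2\big)\Big),\qquad t\ge s-1,$$

is a nonnegative martingale started at $1$.

Suppose that $\tau\le x\le e^\lambda$. At time $\tau$, the latest $n$ observations of some stream have a sum $S$ with $|S|\ge\sqrt{2\lambda n}$, where $1\le n\le e^\lambda$. Let $s\le x$ be the time at which the first of them was read. Choose $\theta\in\Theta$ with the sign of $S$ and with $j=\lceil\frac12\sqrt\lambda\log n\rceil$. Then $|\theta|=u\sqrt{2\lambda/n}$, where $e^{-1/\sqrt\lambda}\le u\le1$. Thus $0\le 1-u\le\lambda^{-1/2}$, and

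$$\log L_\tau^{s,\theta}=\theta S-\frac{n\theta^2}{2}\ge\lambda-\lambda(1-u)^2\ge\lambda-1.$$

Put $b=e^{\lambda-1}/(4+\lambda^{3/2})$. Fact 2 and a union bound over $(s,\theta)$ give $\mathbb P_{M,\infty}(\tau\le x)\le x/b$ for $0\le x\le e^\lambda$. Since $b\le e^\lambda$,

$$\mathbb E_{M,\infty}[\tau]\ge\int_0^b(1-x/b)\,dx=b/2.$$

(b) This is the reduction used in [7]. Let $\sigma_m$ be the alarm time of the single-stream GLR procedure applied to $X_1^{(m)},X_2^{(m)},\dots$. The $\sigma_m$ are independent and identically distributed. If stream $m$ raises the alarm, then $\sigma_m\le N_\tau^{(m)}\le\tau$, so $\tau\ge\min_m\sigma_m$. By Fatou's lemma and Fact 3,

$$\liminf_{\lambda\to\infty}\frac{\mathbb E_{M,\infty}[\tau]}{a_\lambda}\ge\int_0^\infty\lim_{\lambda\to\infty}\mathbb P_{M,\infty}(\sigma_1>xa_\lambda)^M\,dx=\int_0^\infty e^{-Mx}\,dx=\frac1M.\qquad\square$$
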